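# The Competitive Ratio of Online Vector Balancing against Hereditary Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to doubly logarithmic factors, how well an online algorithm can split a data stream into two balanced halves when it knows nothing about the data in advance. The benchmark is the hereditary discrepancy of the stream in hindsight. For $n$ vectors in $n$ dimensions, Nikolov, Tang and Ullman (2026) obtained a competitive ratio of $O(\log^{4.5}n)$. We show that the optimal ratio is $\log^{2-o(1)}n$. The upper bound uses an adaptively chosen square-root preconditioner. The lower bound, which is our main contribution, holds for all randomized algorithms. It comes from matrices whose hereditary discrepancy is polynomial in $\log\log n$, but on which an online algorithm ends with discrepancy $\log^{2-o(1)}n$. We also show that no subpolynomial ratio is possible against prefix discrepancy, answering a question of the same authors.

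## 1 Introduction

We consider online vector balancing against an oblivious adversary. A matrix $A\in\mathbb R^{m\times T}$ is fixed in advance. On round $t$ we see its column $a_t$ and must commit to a sign $x_t\in\{\pm1\}$. Our cost is the discrepancy $\|Ax\|_\infty$.

Worst-case optimal algorithms are known for columns in the Euclidean unit ball (Kulkarni et al., 2024), but on a particular matrix their guarantee can be far from the best possible. The standard problem-dependent benchmark is the *hereditary discrepancy*
$$\operatorname{hdisc}(A)=\max_{S\subseteq[T]}\ \min_{x\in\{\pm1\}^S}\|A_Sx\|_\infty ,$$
where $A_S$ consists of the columns in $S$. Call an algorithm $\kappa$-*competitive* if, on every $A$, it achieves $\|Ax\|_\infty\le\kappa\operatorname{hdisc}(A)$ with probability at least $1/2$. Let $\kappa(n)$ be the infimum of the ratios attainable online on real $n\times n$ matrices.

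Offline, the ratio $O(\log n)$ is attainable in polynomial time (Bansal, 2010). Nikolov, Tang and Ullman (2026) gave the first competitive online algorithm and proved $\kappa(n)=O(\log^{4.5}n)$. We find the correct exponent.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all large $n$,*
$$\frac{c\log^2n}{(\log\log n)^4}\ \le\ \kappa(n)\ \le\ C\log^2n .$$

The upper bound holds for all prefixes of the stream at once. The lower bound concerns only the final sum and places no limit on computation.

### 1.1 Balancing with an adaptive ellipsoid

If we knew an ellipsoid containing all the columns, we could rescale it to a ball and use a worst-case optimal algorithm. Our algorithm grows such an ellipsoid as the columns arrive. Its shape is the square root of a weighted sum of outer products of past columns. Coordinates along which the ellipsoid has already grown are made more expensive, so that none becomes too wide. Section 2 gives the analysis.

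### 1.2 The role of balancing in learning

Suppose that examples $\zeta_1,\zeta_2,\dots$ arrive in a stream, and that $f_1,\dots,f_m$ are the loss functions of $m$ hypotheses. Put $a_t=(f_i(\zeta_t))_i$. If we keep the examples with $x_t=1$ and double their weight, the total loss of hypothesis $i$ changes by exactly $(Ax)_i$. This halving step underlies coreset constructions (Karnin and Liberty, 2019) and kernel thinning (Dwivedi and Mackey, 2021). If the signs are treatment assignments, $Ax$ is the covariate imbalance of an experiment (Harshaw et al., 2024).

Theorem 1 gives the price of making these decisions irrevocably. It also shows that no online rule can match the guarantee of the polynomial-time offline one.

### 1.3 Lower bounds on competitive ratios

Our upper bound loses three factors: $\log n$ for replacing hereditary discrepancy by an ellipsoid, $\sqrt{\log n}$ for finding the ellipsoid online, and $\sqrt{\log n}$ for a union bound. Section 3 shows that essentially their whole product is necessary.

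The hard columns consist of $r\approx\log n/\log\log n$ Gaussian blocks of increasing dimension, and the rows add up the errors of all blocks. One sign per column cannot control all blocks at all times, so at a random time a typical block has error about $\sqrt r$. We repeat this for $L\approx\log n$ stages and hide the orientation of each stage until it ends. The total error is then about $r\sqrt{rL}$.

The harder part is to show that *every* subset of columns can be balanced offline. Standard partial coloring leaves an error of order one in each block, for a total of about $r$, which is too much. We prove that a block can be cancelled almost exactly whenever the subset has many more columns than the block has coordinates, even if the subset is chosen after seeing the matrix.

### 1.4 Notation and technical background

We write $A_t$ for the first $t$ columns of $A$, and $\|\cdot\|_*$ for the trace norm. The letters $c,C$ denote absolute constants. An entry of $x\in[-1,1]^s$ is *fractional* if it is not $\pm1$. The norm $\gamma_2(A)$ is the least $\gamma$ such that $A=XY$, where the rows of $X$ have Euclidean norm at most $\gamma$ and the columns of $Y$ have norm at most $1$. We use four published results.

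**Fact 1** (Kulkarni, Reis and Rothvoss, 2024). For every dimension and horizon there is a randomized online signing algorithm with the following property. For any fixed sequence with $\|z_t\|_2\le1$, any $t$ and any unit vector $\theta$, the variable $\langle\theta,\sum_{s\le t}x_sz_s\rangle$ has subgaussian ($\psi_2$) norm at most $C$.

**Fact 2** (Matoušek, Nikolov and Talwar, 2020). $\gamma_2(A)\le C\log(2m)\operatorname{hdisc}(A)$.

**Fact 3** (Lovett and Meka, 2015). Let $x^0\in[-1,1]^s$ and $v_j\in\mathbb R^s$, and let $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le s/16$. Then some $x\in[-1,1]^s$ with at most $s/2$ fractional entries has $|\langle v_j,x-x^0\rangle|\le c_j\|v_j\|_2$ for all $j$. (Their statement gives entries arbitrarily close to $\pm1$. This form follows by compactness.)

**Fact 4** (Gaussian isoperimetry). Let $f$ be a $K$-Lipschitz function of a standard Gaussian vector, with $\Pr(f\le a)\ge1/24$. Then $\Pr(f>a+(2+t)K)\le e^{-t^2/2}$ for $t\ge0$.

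## 2 Analysis of the Adaptive Algorithm

This section proves the following bound.

**Theorem 2.** *For every $A\in\mathbb R^{m\times T}$ and $\beta\in(0,1)$, with probability at least $1-\beta$ the signs of Algorithm 1 satisfy, for all $t$,*
$$\Big\|\sum_{s\le t}x_sa_s\Big\|_\infty\le C\gamma_2(A_t)\sqrt{\log(2m)\log(2mT/\beta)} .$$

Together with Fact 2, this gives the upper bound in Theorem 1.

For positive definite $D$ and $M$, define
$$H(D,M)=D^{-1/2}(D^{1/2}MD^{1/2})^{1/2}D^{-1/2}=M^{1/2}(M^{1/2}DM^{1/2})^{-1/2}M^{1/2}.$$
Both expressions give the unique positive definite solution of $HDH=M$. Since the square root is operator monotone, $H$ is nondecreasing in $M$ and nonincreasing in $D$. The potential
$$F(D,M)=\operatorname{tr}\big(DH(D,M)\big)=\|D^{1/2}M^{1/2}\|_*$$
is nondecreasing in both arguments.

**Algorithm 1.** Sign any initial zero columns arbitrarily, and set $\gamma=\|a\|_\infty$ for the first nonzero column $a$. Each *epoch* starts with $D=M=P=I_m$ and a fresh copy of the algorithm of Fact 1. On receiving $a_t$:

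1. Put $b=a_t/\gamma$.
2. While $\eta:=b^\top H(D,M)^{-1}b>1$, perform an *update*:
   - Let $\Delta=H(D,M+bb^\top/\eta)-H(D,M)$, and then add $bb^\top/\eta$ to $M$.
   - Append the columns of $\Delta^{1/2}$ to $P$, and multiply each $D_{ii}$ by $1+\Delta_{ii}$.
   - If $\operatorname{tr}D>4m$, double $\gamma$, start a new epoch, and return to step 1.
3. Pass $z_t=P^\top(PP^\top)^{-1}b$, padded with zeros, to the algorithm of Fact 1. Output its sign.

**Lemma 1.** *Each update increases $\operatorname{tr}D$ by an amount in $[1/3,1/2]$. An epoch cannot end on round $t$ if $\gamma\ge4\gamma_2(A_t)$.*

The proof is at the end of this section. By the lemma, an epoch has made at most $9m$ updates whenever it reaches step 3, so padding to dimension $m(9m+1)$ suffices.

**Proof of Theorem 2.** Let $Q=PP^\top$. Initially $Q=H(D,M)$. An update adds $\Delta$ to both matrices and then increases $D$, which can only decrease $H$. Hence $Q\succeq H(D,M)$ throughout. In step 3 we therefore have $\|z_t\|_2^2=b^\top Q^{-1}b\le1$ and $a_t=\gamma Pz_t$. Because of the zero padding, the last identity survives later updates in the epoch.

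Since $D_{ii}\ge1$, Lemma 1 gives $\Delta_{ii}\le1/2$, and so $\Delta_{ii}\le\frac54\ln(1+\Delta_{ii})$. Summing over updates, in step 3 we have
$$Q_{ii}\le1+\tfrac54\ln D_{ii}\le2\ln(4m).$$

The epochs and the vectors $z_t$ do not depend on the signs, so Fact 1 applies. One epoch's contribution to coordinate $i$ of a prefix sum thus has subgaussian norm at most $C\gamma\sqrt{\log(2m)}$. By Lemma 1, the values of $\gamma$ used through round $t$ are at most $8\gamma_2(A_t)$, so they sum to at most $16\gamma_2(A_t)$. The triangle inequality for the subgaussian norm and a union bound over $(i,t)$ finish the proof. ∎

**Proof of Lemma 1.** In an update, put $K=D^{1/2}MD^{1/2}\succeq I$, $v=D^{1/2}b$ and $K'=K+vv^\top/\eta$. Then $\eta=v^\top K^{-1/2}v\ge v^\top K^{-1}v$, so $K'\preceq2K$. The increase in $\operatorname{tr}D$ is $\operatorname{tr}(D\Delta)=\operatorname{tr}K'^{1/2}-\operatorname{tr}K^{1/2}$. By concavity of $\operatorname{tr}K^{1/2}$,
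$$\frac1{2\sqrt2}\le\frac{v^\top K'^{-1/2}v}{2\eta}\le\operatorname{tr}(D\Delta)\le\frac{v^\top K^{-1/2}v}{2\eta}=\frac12 .$$

Let $Z=\operatorname{tr}D$. Both $F$ and $Z$ start at $m$. Each update raises $F$ by at least $\operatorname{tr}(D\Delta)$, so $Z\le F$.

After $u$ updates we have $u\le3Z$ and $M=I+BWB^\top$. Here $B$ consists of $u$ columns of $A_t/\gamma$, possibly repeated, and $W\preceq I_u$ is diagonal. If $\gamma\ge4\gamma_2(A_t)$, factor $B=XY$ with row norms of $X$ at most $1/4$ and column norms of $Y$ at most $1$. Then
$$Z\le F=\big\|D^{1/2}[\,I,\ BW^{1/2}]\big\|_*\le\operatorname{tr}D^{1/2}+\|D^{1/2}X\|_F\|YW^{1/2}\|_F\le\sqrt{mZ}+\tfrac{\sqrt3}4Z .$$
This implies $Z\le4m$. ∎

## 3 Hard Instances and Competitive Ratios

The lower bound in Theorem 1 follows from this result.

**Theorem 3.** *For all large $n$ and every randomized online algorithm, there is an $n\times n$ matrix $A$ with $\operatorname{hdisc}(A)\le C(\log\log n)^{5/2}$ on which, with probability at least $0.9$,*
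$$\|Ax\|_\infty\ge\frac{c\log^2n}{(\log\log n)^{3/2}} .$$

### 3.1 The instance

Throughout, $L$ is a sufficiently large power of two, and "with high probability" refers to $L\to\infty$. Set$$\lambda=L^{20},\qquad r=\Big\lfloor\frac L{\log_2\lambda}\Big\rfloor-5,\qquad d_k=\lambda^{k+5},\qquad g_k=L^4d_k\quad(0\le k\le r),\qquad h=rd_r .$$
Then $d_r\le2^L$ and $g_k\le4^L$.

Let $d=d_1+\dots+d_r$. Split $y\in\mathbb R^d$ into blocks $y^{(1)},\dots,y^{(r)}$, where block $k$ is indexed by the integers modulo $d_k$. Let $\Pi_k$ be the projection onto blocks $1,\dots,k$, with $\Pi_0=0$, and let $\Pi_k^\perp=I-\Pi_k$. For $\sigma\in\{\pm1\}^r$ and $i\in[d_r]$, define
$$\phi_{\sigma,i}(y)=\sum_{k=1}^r\frac{\sigma_k\,y^{(k)}_{i\bmod d_k}}{\sqrt{d_k}},\qquad\|y\|_X=\max_{\sigma,i}\phi_{\sigma,i}(y),\qquad|y|_k=\frac{\|y^{(k)}\|_\infty}{\sqrt{d_k}} .$$
Each $d_k$ divides $d_r$, so
$$\sum_k d_k^{-3/2}\|y^{(k)}\|_1\ \le\ \|y\|_X\ \le\ \sum_k|y|_k. \tag{1}$$
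In particular, for $k<r$,
$$\|\Pi_k^\perp y\|_X\le2\|\Pi_k^\perp y\|_\infty/\sqrt{d_{k+1}}. \tag{2}$$

Let $V$ be a $d\times2hL$ matrix of independent standard Gaussians. Both its dimensions are at most $4^L$. Divide its columns into $L$ *stages* of $2h$ columns each. Draw lengths $T_1,\dots,T_L$ uniformly from $[2h]$ and signs $\epsilon_1,\dots,\epsilon_L$ uniformly from $\{\pm1\}$, all independently.

The rows of $A$ are indexed by triples $(\omega,\sigma,i)$ with $\omega\in\{\pm1\}^L$, so there are at most $8^L$ of them. For $j=1,\dots,L$ in turn, and for each of the first $T_j$ columns $V_p$ of stage $j$, we present the column with entries
$$A_{(\omega,\sigma,i),p}=\mathbf 1\{\omega_\ell=\epsilon_\ell\text{ for all }\ell<j\}\ \omega_j\,\phi_{\sigma,i}(V_p).$$
The columns of stage $j$ reveal nothing about $\epsilon_j$.

For a coefficient vector $x$, let $W_j=\sum_px_pV_p$, summed over the presented columns of stage $j$. Let $Y_\ell=\sum_{j\le\ell}\epsilon_jW_j$. Grouping the rows by the first index at which $\omega$ differs from $\epsilon$ gives
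$$\|Ax\|_\infty=\max\Big\{\|Y_L\|_X,\ \max_\ell\|Y_{\ell-1}-\epsilon_\ell W_\ell\|_X\Big\}.$$
The vector $Y_{\ell-1}$ is the midpoint of $Y_\ell$ and $Y_{\ell-1}-\epsilon_\ell W_\ell$. Backward induction therefore gives the first inequality below, and the triangle inequality gives the second:
$$\max_{\ell,\pm}\|Y_{\ell-1}\pm W_\ell\|_X\ \le\ \|Ax\|_\infty\ \le\ 3\max_\ell\|Y_\ell\|_X. \tag{3}$$

### 3.2 A lower bound for online algorithms

**Lemma 2.** *Let $b=2^{-11}$ and $\Lambda=b\,r^{3/2}\sqrt L/80$. On this random instance, every online algorithm has $\Pr(\|Ax\|_\infty>\Lambda)>1/40$.*

*Proof.* We may assume that the algorithm is deterministic. Independently of everything else, draw $k$ uniformly from $[r]$ and a uniform coordinate $i$ of block $k$. Write $\hat y=y^{(k)}_i/\sqrt{d_k}$. By (1), $\mathbb E_{k,i}|\hat y|\le\|y\|_X/r$.

*One stage.* We first show that
$$\Pr\big(|\hat W_j|\ge b\sqrt r\big)\ge1/10. \tag{4}$$
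Fix signs for all $2h$ columns of the stage, and an offset $o\in[h]$. For each block $k$, split the time interval $(o,o+h]$ into windows of length $rd_k$. For each coordinate of the block and each window, take the signed sum over the window and divide it by $\sqrt{d_k}$. This gives $d_r$ increments per block and $h$ in total, and they are independent $N(0,r)$ variables.

Call an increment *small* if its absolute value is at most $2b\sqrt r$. This has probability at most $2^{-10}$, so at least half of the increments are small with probability at most $2^h2^{-5h}$. Take a union bound over the $h2^{2h}$ choices of signs and offset. With probability at least $4/5$, every choice has fewer than half of its increments small.

Fix such an outcome, and consider the signs the algorithm would choose if all $2h$ columns were presented. Its actual signs are the first $T_j$ of these. Choose $o$, $k$, $i$ and a window uniformly. With probability at least $1/2$, the normalized partial sum exceeds $b\sqrt r$ in absolute value at one of the window's two endpoints. Given $(k,i)$, each endpoint takes any particular value with probability at most $1/h$, which is twice the corresponding probability for $T_j$. So the event in (4) has conditional probability at least $1/8$, and (4) follows.

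*All stages.* Suppose that the lemma fails. Let $\mathcal E_j$ be the event that $\|Y_{\ell-1}\pm W_\ell\|_X\le\Lambda$ for both signs and all $\ell\le j$. It is determined before $\epsilon_j$ is drawn, and $\Pr(\mathcal E_j)\ge39/40$ by (3). The stopped sum $Y'_j=\sum_{\ell\le j}\mathbf 1_{\mathcal E_\ell}\epsilon_\ell W_\ell$ always has $\|Y'_j\|_X\le\Lambda$.

Put $\alpha=40\Lambda/r=b\sqrt{rL}/2$, so that $\mathbb E|\hat Y'_j|\le\alpha/40$. By (4) and Markov's inequality, the three events
$$\mathcal E_j,\qquad|\hat Y'_{j-1}|\le\alpha,\qquad|\hat W_j|\ge b\sqrt r$$
hold together with probability at least $1/20$.

Let $\psi(y)=y^2$ for $|y|\le2\alpha$, and $\psi(y)=4\alpha|y|-4\alpha^2$ otherwise. By convexity, $\frac12(\psi(y+w)+\psi(y-w))-\psi(y)$ is nonnegative and nondecreasing in $|w|$. It equals $w^2$ when $|y|,|w|\le\alpha$. Since $b\sqrt r\le\alpha$, each stage raises $\mathbb E\psi(\hat Y'_j)$ by at least $b^2r/20$. Hence
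$$\frac{\alpha^2}5=\frac{Lb^2r}{20}\le\mathbb E\psi(\hat Y'_L)\le4\alpha\,\mathbb E|\hat Y'_L|\le\frac{\alpha^2}{10},$$
a contradiction. ∎

### 3.3 Cancellation in every Gaussian submatrix

By Gaussian and chi-squared tail bounds, with high probability
$$|V_{ip}|\le L\quad\text{and}\quad\|V_p^{(k)}\|_2^2\le2d_k\qquad\text{for all }i,p,k. \tag{5}$$

A set of columns chosen after seeing $V$ can be almost orthogonal to a given vector, and then it cannot cancel that vector. The next lemma shows that there are at most $2L$ such directions. For a set $R$ of $g$ columns, let $\Gamma(R)=([-\frac12,\frac12]\cap g^{-1}\mathbb Z)^R$.

**Lemma 3.** *There are deterministic families $\mathcal U_0,\dots,\mathcal U_r$ of subspaces of $\mathbb R^d$ of dimension at most $2L$, with $|\mathcal U_k|\le e^{2Lg_k}$, for which the following holds with high probability. For every $k$ and every set $R$ of $g_k$ columns, there is $U(R)\in\mathcal U_k$ such that every $y\perp U(R)$ with $\|y\|_2\le L^2d_k$ satisfies*
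$$\min_{\bar x\in\Gamma(R)}\|y+V_R\bar x\|_X\le L^{-5}.$$

*Proof.* Write $g=g_k$. Put $\tau_i=1$ on blocks $1,\dots,k$ and $\tau_i=L^2\sqrt g$ elsewhere, and let $\delta_i=\tau_i/(gL^3)$. Define
$$N(\theta)=\|V_R^\top\theta\|_1+\sum_i\tau_i|\theta_i|,\qquad\mathcal N=\Big\{\theta:\ \theta_i\in\delta_i\mathbb Z,\ \sum_i\tau_i|\theta_i|\le4g/L\Big\}.$$
For $\theta\in\mathcal N$, the integers $n_i=\theta_i/\delta_i$ satisfy $\sum_i\tau_i^2|n_i|\le4g^2L^2$. Counting the two kinds of coordinates separately gives
$$|\mathcal N|\le(8g^2L^2+1)^{2d_k}\,(2\cdot4^L+1)^{4g/L^2}\le e^g .$$
Let $\mathcal U_k$ consist of the spans of all $2L$-tuples from $\mathcal N$. We claim that, with high probability, every $R$ has some $U\in\mathcal U_k$ with
$$N(\theta)\ge(g/L)\operatorname{dist}(\theta,U)\quad\text{for all }\theta, \tag{6}$$
where the distance is Euclidean.

Assume (5), and suppose that (6) fails for a subspace $U$. Choose $\theta$ with $\operatorname{dist}(\theta,U)=1$ and $N(\theta)<g/L$. Round each $\theta_i$ to an adjacent multiple of $\delta_i$, independently and without bias, obtaining $\tilde\theta$. Then
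$$\mathbb E\|\tilde\theta-\theta\|_2^2\le\sum_i\delta_i|\theta_i|\le L^{-4},\qquad\mathbb E\|V_R^\top(\tilde\theta-\theta)\|_1\le g/L,\qquad\mathbb E|\tilde\theta_i|=|\theta_i| .$$
Thus $\mathbb EN(\tilde\theta)\le2g/L$. By Markov's inequality, some outcome has $N(\tilde\theta)\le4g/L$ and $\operatorname{dist}(\tilde\theta,U)\ge1/2$. That outcome lies in $\mathcal N$.

If (6) fails for all $U\in\mathcal U_k$, repeating this step produces $\theta_1,\dots,\theta_{2L}\in\mathcal N$. Each is at distance at least $1/2$ from the span of its predecessors, and each has $\|V_R^\top\theta_j\|_1\le4g/L$.

Now fix $R$ and a tuple with this distance property. Conditionally on the earlier products, $V_R^\top\theta_j$ has independent Gaussian coordinates of standard deviation at least $1/2$, so its density is at most $1$. The $\ell_1$ ball of radius $4g/L$ in $\mathbb R^g$ has volume at most $(8e/L)^g\le e^{-2g}$. A union bound over $R$ and the tuple bounds the failure probability by
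$$4^{Lg}\,e^{2Lg}\,e^{-4Lg}\le e^{-Lg/2}.$$
Summing over $k$ proves the claim.

Let $U(R)$ satisfy (6), and let $y$ be as in the statement. For every $\theta$,
$$|\langle\theta,y\rangle|\le\|y\|_2\operatorname{dist}(\theta,U(R))\le N(\theta)/2 .$$
The function $N$ is the support function of $V_R[-1,1]^R+\prod_i[-\tau_i,\tau_i]$. So some $\bar x\in[-\frac12,\frac12]^R$ has $|(y+V_R\bar x)_i|\le\tau_i$ for all $i$. Rounding $\bar x$ toward zero into $\Gamma(R)$ changes each of these coordinates by at most $L$. By (2), the resulting $X$-norm is at most $2(L+1)/\sqrt{d_1}+2L^4/\sqrt\lambda\le L^{-5}$. ∎

Next we round $\bar x$ to signs. Independent rounding would leave a Euclidean error of order $\sqrt{g_kd_k}$ in block $k$. We need an error of at most $d_{k-1}$, with a failure probability small enough for a union bound over all column sets. Put $\mathcal U_{-1}=\{\{0\}\}$.

**Lemma 4.** *With high probability, the following holds for every $k\in\{0,\dots,r\}$, every set $R$ of $g_k$ columns, every $\bar x\in\Gamma(R)$ and every $U\in\mathcal U_{k-1}$. There are $x\in\{\pm1\}^R$ and $y'\perp U$, with $y'=0$ if $k=0$, such that*
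$$\|y'\|_2\le d_k/\lambda,\qquad\|V_R(x-\bar x)-y'\|_X\le L^{-4}.$$

The proof uses the following auxiliary lemma, which is proved in Appendix A.

**Lemma 5.** *Let $g\le4^L$ and $\bar x\in[-1,1]^g$, and fix at most $2L$ linear forms on $\mathbb R^g$. There is a finitely supported random vector $\xi$ on which all the forms vanish, such that $\bar x+\xi$ lies in $[-1,1]^g$ and has at most $4L$ fractional entries, and*
$$\mathbb Ee^{\langle u,\xi\rangle}\le e^{10L^2\|u\|_2^2}\quad\text{for all }u.$$

**Proof of Lemma 4.** Fix $k,R,\bar x,U$, and write $g=g_k$. Condition on $\Pi_k^\perp V_R$ and on the projection of $V_R$ onto $\Pi_kU$. In view of (5), we need only treat the case where the entries of $\Pi_k^\perp V_R$ are at most $L$ in absolute value. In an orthonormal basis, the remaining component of $V_R$ is a standard Gaussian matrix $G$ with $\nu\le2d_k$ rows.

*A base distribution.* Apply Lemma 5 to the forms expressing $\Pi_kV_R\xi\perp U$, which are determined by the conditioning. The event
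$$\|\Pi_k^\perp V_R\xi\|_\infty\le L^3\sqrt g \tag{7}$$
fails with probability at most $2\cdot4^Le^{-L^2/40}\le1/2$. Let $\mu$ be the law of $\xi$ conditioned on (7). It does not depend on $G$. On its support, $\|\Pi_kV_R\xi\|_2=\|G\xi\|_2$ and $g/5\le\|\xi\|_2^2\le3g$.

For independent $\xi,\xi'\sim\mu$, put $q=\langle\xi,\xi'\rangle^2/g$. A variable $Y$ with $\mathbb Ee^{sY}\le e^{s^2v/2}$ for all $s$ satisfies $\mathbb Ee^{Y^2/(4v)}\le\sqrt2$. We apply this for fixed $\xi'$ with $v=60L^2g$, and lose a factor of two for the conditioning:
$$\mathbb Ee^{q/(240L^2)}\le3. \tag{8}$$

*Well-spread solutions exist with constant probability.* Define
$$w(\xi)=(1+\|\xi\|_2^2)^{\nu/2}e^{-\|G\xi\|_2^2/2},\qquad Z=\mathbb E_\mu w .$$
Gaussian integration gives $\mathbb E_Gw(\xi)=1$, $\ \mathbb E_G[w(\xi)\|G\xi\|_2^2]\le\nu$, and
$$\mathbb E_G[w(\xi)w(\xi')]=(1-\rho^2)^{-\nu/2},\qquad\rho^2=\frac{\langle\xi,\xi'\rangle^2}{(1+\|\xi\|_2^2)(1+\|\xi'\|_2^2)} .$$
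Since $\rho^2\le3g/(1+3g)$ and $g\le4^L$, convexity gives $-\ln(1-\rho^2)\le2L\rho^2$. Also $\rho^2\le25q/g$ and $\nu\le2g/L^4$. Hence
$$\mathbb E_G[w(\xi)w(\xi')]\le e^{50q/L^3}\le e^{q/(480L^2)} .$$
By (8), $\mathbb EZ^2\le3$ and $\mathbb E_G\mathbb E_{\mu\otimes\mu}[w(\xi)w(\xi')q]\le1440L^2$.

The Paley–Zygmund inequality gives $\Pr(Z\ge1/2)\ge1/12$. Apply Markov's inequality twice, each time with a factor of $48$. With probability at least $1/24$, the distribution $\pi=w\mu/Z$ then satisfies
$$\mathbb E_\pi\|G\xi\|_2^2\le96\nu,\qquad\mathbb E_{\pi\otimes\pi}q\le L^4 .$$
In that case the matrix $\Sigma_\pi=\mathbb E_\pi\xi\xi^\top$ has
$$\|\Sigma_\pi\|_{\rm op}\le\|\Sigma_\pi\|_F=(g\,\mathbb E_{\pi\otimes\pi}q)^{1/2}\le L^2\sqrt g .$$

*Amplifying the probability.* Define
$$f(G)=\min\Big\{\|G\Sigma_\pi^{1/2}\|_F:\ \pi\text{ is a distribution on }\operatorname{supp}\mu,\ \|\Sigma_\pi\|_{\rm op}\le L^2\sqrt g\Big\}.$$
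The feasible set is nonempty and compact, and it does not depend on $G$. So $f$ is $Lg^{1/4}$-Lipschitz in the Frobenius norm. We have just shown that $\Pr(f\le\sqrt{96\nu})\ge1/24$. By Fact 4, except with probability $e^{-8Lg}$,
$$f(G)\le\sqrt{96\nu}+(2+4\sqrt{Lg})\,Lg^{1/4}\le L^2g^{3/4}=L^5d_k^{3/4}\le d_k/\lambda .$$
Since $\|G\Sigma_\pi^{1/2}\|_F^2=\mathbb E_\pi\|G\xi\|_2^2$, some $\xi\in\operatorname{supp}\mu$ then has $\|G\xi\|_2\le d_k/\lambda$.

Put $y'=\Pi_kV_R\xi$, and obtain $x$ by rounding $\bar x+\xi$ to the nearest sign vector. By (2), (5) and (7),
$$\|V_R(x-\bar x)-y'\|_X\le2L^5/\sqrt\lambda+8L^2/\sqrt{d_1}\le L^{-4}.$$
For each $k$ there are at most $4^{Lg}(g+1)^ge^{2Lg}\le e^{6Lg}$ choices of $(R,\bar x,U)$. A union bound completes the proof. ∎

The two lemmas can be alternated, with each rounding error passed to a smaller set of columns.

**Corollary 1.** *Suppose that the conclusions of Lemmas 3 and 4 hold. Let $R_0,\dots,R_k$ be disjoint sets of columns with $|R_j|=g_j$, and let $R$ be their union. If $y\perp U(R_k)$ and $\|y\|_2\le L^2d_k$, then some $x\in\{\pm1\}^R$ has $\|y+V_Rx\|_X\le L^{-3}$.*

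*Proof.* Start with $y_k=y$. For $j=k,\dots,0$, apply Lemma 3 to $y_j$ and $R_j$. Then apply Lemma 4 to the resulting $\bar x$, with $U=U(R_{j-1})$, or with $U=\{0\}$ when $j=0$. This gives signs $x^j$ and a vector $y_{j-1}$ such that
$$\|y_j+V_{R_j}x^j-y_{j-1}\|_X\le2L^{-4}.$$
The vector $y_{j-1}$ meets the hypotheses of the next step, and $y_{-1}=0$. Summing over the at most $L/2$ steps proves the claim. ∎

### 3.4 An upper bound on the hereditary discrepancy

A *dyadic interval* is a node of the complete binary tree on the $L$ stages. We identify it with the set of columns in its stages. The following consequence of Fact 3 is proved in Appendix B.

**Lemma 6.** *Assume (5). Fix a set $S_0$ of columns and at most $2L^2$ linear forms on $\mathbb R^{S_0}$. There is $x\in[-1,1]^{S_0}$ with at most $L^3$ fractional entries, on which all the forms vanish, such that for every dyadic interval $J$ the sum $m_J=\sum_{p\in S_0\cap J}x_pV_p$ satisfies*
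$$\max_k|m_J|_k\le C\log^{3/2}L,\qquad\|m_J\|_\infty\le2L^3\sqrt{|S_0\cap J|}.$$

**Lemma 7.** *With high probability, $\operatorname{hdisc}(A)\le C\log^{5/2}L$.*

*Proof.* Assume (5) and the conclusions of Lemmas 3 and 4. Fix any set $S$ of columns. We will find signs for which the signed sum $P_\ell$ of the columns $V_p$, $p\in S$, in stages $1,\dots,\ell$ has $\|P_\ell\|_X\le C\log^{5/2}L$ for every $\ell$. Multiplying the signs in stage $j$ by $\epsilon_j$ and using (3) then proves the lemma.

*Marked intervals.* Put $s_J=|S\cap J|$. Mark the root. At each internal node, mark the child with smaller $s_J$, breaking ties arbitrarily. This gives $L$ marked intervals.

From a marked interval $J$, descend through unmarked children to a single stage, called the *pivot* of $J$. The pivot contains at least $s_J/L$ columns of $S$. Call the marked children branching off this path the *successors* of $J$. There are at most $\log_2L$ of them, and $J$ is the disjoint union of its pivot and its successors. Distinct marked intervals have distinct pivots.

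*Reserves.* Let $k(J)$ be the largest $k\in[r]$ with $s_J\ge2Lg_k$, or $0$ if there is none. For each marked $J$ with $k(J)\ge1$, set aside disjoint sets $R_{J,0},\dots,R_{J,k(J)}\subseteq S$ inside its pivot, with $|R_{J,j}|=g_j$. They fit because their total size is at most $2g_{k(J)}$. Let $S_0$ be the rest of $S$.

*Signing.* For $x\in\mathbb R^{S_0}$ and $m_J$ as in Lemma 6, define
$$y_J=\Pi_{k(J)}m_J-\sum_{J'\text{ a successor of }J}\Pi_{k(J')}m_{J'} .$$
This is linear in $x$. Since $k(J')\le k(J)$, it vanishes when $k(J)=0$.

Apply Lemma 6 with the at most $2L^2$ forms expressing $y_J\perp U(R_{J,k(J)})$ for all marked $J$ with $k(J)\ge1$. The first bound of that lemma gives
$$\|y_J\|_2\le Cd_{k(J)}\log^{5/2}L\le L^2d_{k(J)} .$$
By Corollary 1, we can sign the reserves of $J$ so that their sum is within $L^{-3}$ of $-y_J$ in the $X$-norm. Finally, round the fractional entries in $S_0$. This changes any partial sum by at most $2L^4/\sqrt{d_1}$ in the $X$-norm.

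*The sum on a marked interval.* Let $W_J$ be the resulting signed sum over $S\cap J$. The reserves inside a marked $J$ are exactly those of $J$ and of its marked descendants, and the corresponding vectors $y_{J'}$ telescope to $\Pi_{k(J)}m_J$. Therefore
$$\|W_J-\Pi_{k(J)}^\perp m_J\|_X\le1 .$$
If $k(J)=r$, the projection is zero. Otherwise $s_J<2L^5d_{k(J)+1}$. By Lemma 6, block $k(J)+1$ contributes at most $C\log^{3/2}L$. By Lemma 6 and (2), all higher blocks together contribute at most $4L^3\sqrt{2L^5/\lambda}\le1$. Hence $\|W_J\|_X\le C\log^{3/2}L$ for every marked $J$.

*Prefixes.* We have $P_0=0$ and $P_L=W_{\rm root}$. If the dyadic interval $(u,v]$ has midpoint $\ell$, then
$$P_\ell=P_u+W_{(u,\ell]}=P_v-W_{(\ell,v]},$$
and one of the two children is marked. By induction on the depth, every $P_\ell$ is a signed sum of at most $1+\log_2L$ vectors $W_J$ with $J$ marked. ∎

**Proof of Theorem 3.** Let $L$ be the largest power of two with $16^L\le n$, so that $L=\Theta(\log n)$. Present $200$ independent copies of the instance in succession, on disjoint sets of rows, and pad with zeros to size $n\times n$.

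The hereditary discrepancy of a block-diagonal matrix is the maximum over its blocks. By Lemma 7, it is $O(\log^{5/2}L)$ with high probability. Lemma 2 applies to each copy conditionally on the earlier ones. So the algorithm's discrepancy exceeds $\Lambda=\Omega(L^2/\log^{3/2}L)$ with probability at least $1-(39/40)^{200}>0.99$. Averaging over the instance yields a fixed matrix with both required properties. ∎

Theorems 2 and 3, together with Fact 2, also show that the optimal ratio against $\gamma_2(A)$ is $\log^{1-o(1)}n$.

### 3.5 Prefix discrepancy as a benchmark

Nikolov et al. (2026, Section 1.2) ask whether an online algorithm can compete with
$$\operatorname{pdisc}(A)=\min_{x\in\{\pm1\}^T}\max_t\Big\|\sum_{s\le t}x_sa_s\Big\|_\infty .$$
Every entry of $A$ is at most $2\operatorname{pdisc}(A)$ in absolute value, so independent random signs have ratio $O(\sqrt{n\log n})$. A short argument shows that little more is possible.

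**Theorem 4.** *For all large $n$ and every online algorithm, there is an $n\times n$ matrix with $\operatorname{pdisc}(A)\le2$ on which $\|Ax\|_\infty\ge\sqrt n/3$ with probability at least $0.9$.*

*Proof.* Take a Hadamard matrix whose order $m$ is a power of two in $(n/4,n/2]$, and pair its columns. For each pair $(u,v)$, present $u$, $v$ and $u+\epsilon v$, where $\epsilon$ is a fresh random sign. Pad with zeros. The signs $(1,\epsilon,-1)$ show that $\operatorname{pdisc}(A)\le2$.

A triple cancels only if the product of its first two signs is $\epsilon$, which has conditional probability $1/2$. Otherwise it leaves a coefficient $\pm2$ on $u$ or $v$. With probability at least $0.9$, this happens for at least $m/8$ triples. Orthogonality then gives $\|Ax\|_\infty\ge\|Ax\|_2/\sqrt m\ge\sqrt{m/2}\ge\sqrt n/3$. Averaging fixes the matrix. ∎

## 4 Related work

Online balancing goes back to Spencer (1977), whose adversary is adaptive. For oblivious adversaries, Alweiss et al. (2021) gave an efficient algorithm with logarithmic discrepancy, and Kulkarni et al. (2024) obtained the optimal worst-case bound.

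The closest work is that of Nikolov et al. (2026), who prove the bound $O(\gamma_2(A)\log^3m\sqrt{\log(mT)})$. The reduction to Fact 1 through an increasing sequence of semidefinite matrices is theirs. Section 2 changes how those matrices are chosen. We know of no earlier lower bound on $\kappa(n)$ close to $\log^2n$.

McMahan and Streeter (2010) showed that square-root rules for increasing regularization matrices can be constant-competitive with the best choice in hindsight. The full-matrix square root and its trace analysis are due to Duchi et al. (2011). Lemma 1 combines this kind of argument with exponential coordinate weights, as used in online load balancing (Aspnes et al., 1997).

Several parts of the lower bound have precedents. Hidden paths in binary trees appear in lower bounds for online interval discrepancy (Jiang et al., 2019) and for online private query release (Bun et al., 2017). The second moment method for random partitioning was developed by Karmarkar et al. (1986), and for Gaussian vectors by Aubin et al. (2019) and Turner et al. (2020). Those results concern one random matrix, whereas Lemmas 3 and 4 hold for all column subsets at once. The net in Lemma 3 is a form of Maurey's empirical method. Lemma 5 is a randomized form of the rounding of Beck and Fiala (1981), and Lemma 7 uses the heavy-path decomposition of Sleator and Tarjan (1983).

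## 5 Conclusions

We showed that the optimal competitive ratio of online vector balancing against hereditary discrepancy is $\log^{2-o(1)}n$. Adaptively rescaling a worst-case optimal algorithm is therefore essentially the best possible strategy.

Three questions remain. Our bounds differ by a factor of $(\log\log n)^4$. The hard matrices have real entries, so the ratio for $0/1$ matrices could be smaller. Finally, the algorithm of Fact 1 is not efficient, and replacing it by that of Alweiss et al. (2021) costs a further $\sqrt{\log n}$ in our analysis.

## Appendix A. Proof of Lemma 5

Start at $\bar x$ and proceed in rounds while at least $4L$ entries are fractional. In each round, form as many disjoint groups of $4L$ fractional entries as possible.

For each group, consider the polytope of points in $[-1,1]^{4L}$ that preserve the group's contribution to every form. Each of its vertices has at most $2L$ fractional entries. Independently across groups, move to a random vertex whose mean is the current point.

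A round reduces the number $s$ of fractional entries to at most $s-2L\lfloor s/(4L)\rfloor\le3s/4$, so there are at most $5L$ rounds. By Hoeffding's lemma, the increment $\Delta x$ of one round satisfies, conditionally on the past,
$$\mathbb Ee^{\langle u,\Delta x\rangle}\le\prod_{\text{groups }B}e^{\|u_B\|_1^2/2}\le e^{2L\|u\|_2^2}.$$
Taking $\xi$ to be the sum of the increments proves the lemma. ∎

## Appendix B. Proof of Lemma 6

Start at $x=0$. While the number $s$ of fractional entries exceeds $L^3$, apply Fact 3 to those entries. There are at most $2L$ rounds.

For a dyadic interval $J$ and a coordinate $i$, let $v_{J,i}$ be row $i$ of $V$ restricted to the fractional columns in $J$. Ignore zero vectors, and put $\Theta=64\sqrt{1+\log_2L}$. We impose four kinds of constraints and bound the contribution of each to $\sum_je^{-c_j^2/16}$.

1. Each given linear form has $c_j=0$. These contribute at most $2L^2$.
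2. Every $v_{J,i}$ has $c_j=L$. These contribute at most $2L\,4^Le^{-L^2/16}\le1$.
3. If $i$ lies in a block with $d_k\le s/\lambda$, then $v_{J,i}$ also has $c_j=0$. These contribute at most $4Ls/\lambda$.
4. If $i$ lies in a block with $s/\lambda<d_k<s\lambda$, then $v_{J,i}$ also has $c_j=\Theta\sqrt{d_k}/\|v_{J,i}\|_2$. There are at most two such blocks. For each of them, (5) gives $\sum_{J,i}\|v_{J,i}\|_2^2\le2d_ks(1+\log_2L)$. Since $e^{-z}\le1/z$, these constraints contribute at most $s/64$.

Each contribution is at most $s/64$, so Fact 3 applies.

By the second kind of constraint, one round changes any coordinate of $m_J$ by at most $L^2\sqrt{\min\{s,|S_0\cap J|\}}$. Summing over rounds gives the bound on $\|m_J\|_\infty$.

Now fix a block $k$. Rounds with $s\ge\lambda d_k$ leave it unchanged. There are $O(\log\lambda)$ rounds with $d_k/\lambda<s<\lambda d_k$, and each changes $|m_J|_k$ by at most $\Theta$. Since $s$ at least halves in every round, the remaining rounds contribute at most $4L^2/\sqrt\lambda\le1$ in total. Hence $|m_J|_k=O(\Theta\log\lambda)=O(\log^{3/2}L)$. ∎
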